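# Minimax limits of multiple-mediator de-confounding under bounded confounding and Gaussian mediator errors

Claude

*Autonomous unpublished manuscript*

## Abstract

De-confounding methods use many parallel mediators to learn about a latent confounder, which suggests that more mediators make a mediation effect easier to estimate. We show that the worst-case error moves in the opposite direction. We study the additive model of Yuan and Qu with linear causal effects, bounded coefficients, standard normal mediator errors, and bounded but otherwise arbitrary confounding effects. The outcome error has conditional mean zero and bounded conditional variance.

Suppose that at most $s$ of $k$ mediators affect the outcome, that $\log k\le n^{o(1)}$ for sample size $n$, and put $d=\min(k,2s)$. Under randomized treatment, the minimax absolute error for the mediation effect is asymptotic to $\min\{B,\Psi(d/\log n)\}$. Here $B$ is the prior bound on the effect, and $\Psi$ is an explicit increasing function. It is given by elliptic integrals below $1/2$, equals $\sqrt{x/2}$ above $1/2$, and behaves like $(2/\pi)x\log(1/x)$ near zero. With confounded treatment and strict overlap the order is unchanged, and so is the constant when $d\to\infty$. In this model, uniformly consistent estimation is therefore possible exactly when $s=o(\log n)$. Null mediators of unknown identity give no first-order gain unless they form a majority.

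**Key words:** Latent confounding, Mediation analysis, Minimax lower bound, Null mediators, Potential theory

## 1 Introduction

Mediation analysis separates the effect of a treatment into a direct part and a part carried by intermediate variables [6]. Randomizing the treatment does not make this separation valid, because the mediators and the outcome may share an unobserved cause.

One response is to learn about that cause from the mediators themselves. Building on the deconfounder for multiple treatments [17], Yuan and Qu [18] consider parallel mediators and an outcome on which a shared confounder acts additively through unspecified functions. They state two identification results. Their Theorem 5.1 uses a surrogate confounder that is consistently recoverable, for example because the number of mediators diverges. Their Theorem 5.2 uses two or more null mediators, which do not affect the outcome and need not be known in advance. Neither result says how accurately the effects can be estimated.

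Related work has mostly concerned identification. D'Amour [3] gives counterexamples for multiple treatments and observes that recovering a confounder conflicts with overlap. Miao et al. [11] obtain identification under a factor structure and a majority-type condition on null treatments. Shuai et al. [15] use nonlinear covariate terms in the mediator equations. Wang and Miao [16] and Bodik and Thams [1] exploit extreme observations, under light and heavy tails respectively. The link between identification and the absence of a Gaussian component in a latent variable goes back to Reiersøl [13].

The closest minimax result we know is due to Kotekal [7]. He shows that the noise variance in a normal means model with bounded means has optimal squared error of order $(\log\log n/\log n)^2$. None of these works determines how the attainable error for a mediation effect depends on the number of mediators.

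We determine this dependence for the additive model with linear effects, bounded coefficients, bounded confounding effects and standard normal mediator errors. For randomized treatment, a fixed number $k$ of mediators and no sparsity, the minimax error is
$$
\{1+o(1)\}\,\frac{2k}{\pi}\,\frac{\log\log n}{\log n}.
$$
For growing $k$ we obtain the whole limiting curve, which changes form at $k=\frac12\log n$. Once $k$ is of order $\log n$, no estimator is uniformly consistent. The lower bound holds even if the joint law of treatment, confounder and mediators is known, so a better factor model or autoencoder cannot avoid it.

The pairing of our estimator with our lower bound follows the duality viewpoint of [4, 12]. The exact constants come from an equilibrium problem with an external field [14], which we solve explicitly in a strip.

Section 2 specifies the model. Section 3 explains the reduction to one dimension and defines the limiting curve. Section 4 gives the estimator, Section 5 states the results, and Section 6 discusses their scope. All proofs are in the Supplementary Materials.

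## 2 Background and Notation

Let $T\in\{0,1\}$ be the treatment and $U$ a latent confounder of any dimension. The potential mediators in $\mathbb R^k$ and the potential outcomes are
$$
M(t)=at+G(U)+\epsilon,\qquad Y(t,m)=\zeta t+\beta^\top m+g(U)+e(t,m). \tag{1}
$$
We observe $n$ independent copies of $(T,M,Y)$, where $M=M(T)$ and $Y=Y(T,M)$. These are the additive mediator and outcome equations of [18], with linear output functions and no covariates. Intercepts are absorbed in $G$ and $g$. Fix constants $B>0$ and $0<p_0\le1/2$.

**Assumption 1 (Errors).** The vector $\epsilon\sim\mathcal N(0,I_k)$ is independent of $(T,U)$. Given $U$, the jointly measurable process $e$ is independent of $(T,\epsilon)$, and each $e(t,m)$ has mean zero and variance at most 2.

**Assumption 2 (Bounded confounding and overlap).** Almost surely, $\|G(U)\|_\infty\le1$, $|g(U)|\le1$ and $p_0\le P(T=1\mid U)\le1-p_0$.

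**Assumption 3 (Coefficients and null mediators).** We have $\|a\|_\infty\le1$, $|\zeta|\le B$ and $\|\beta\|_1\le B$. At most $s$ entries of $\beta$ are nonzero, where $1\le s\le k$.

Under Assumption 1 the mediators are independent given $(T,U)$, and sequential ignorability holds given $U$. The direct effect is $\zeta$, and the mediation effect is
$$
\delta=E\{Y(t,M(1))-Y(t,M(0))\}=a^\top\beta .
$$

Let $\mathcal P$ be the class of all such models, and let $\mathcal P_{\rm rand}$ be the subclass in which $T$ is independent of $U$. For either class $\mathcal Q$, define
$$
R_n(\mathcal Q)=\inf_{\hat\delta}\sup_{\mathcal Q}E|\hat\delta-\delta| .
$$
Both $k$ and $s$ may depend on $n$. Throughout,
$$
N=\log n,\qquad d=\min(k,2s),
$$
and $Z$ is a standard normal variable with density $\phi$.

## 3 Methodology

### 3.1 Reduction to one direction

Two admissible values of $\beta$ differ in at most $d$ coordinates. Let $v$ be the unit vector along their difference. Among controls,
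$$
X=v^\top M=\Theta+Z,\qquad \Theta=v^\top G(U)\in[-\sqrt d,\sqrt d],
$$
with $Z$ independent of $U$. Suppose that a weight function $\psi$ satisfies
$$
|E\psi(u+Z)|\le\lambda^{-1}E\{(u+Z)\psi(u+Z)\}\qquad\text{for all } |u|\le\sqrt d .
$$
Then $\psi(X)$ is an approximate instrument for $X$, and confounding biases the resulting slope by at most $1/\lambda$.

Conversely, suppose that $E\{h(\Theta)\mid X\}$ is very close to $X/\lambda$ for some $|h|\le1$. Then confounding can conceal a slope of $1/\lambda$.

Treatment can shift $X$ by as much as $\sqrt d$, so both statements correspond to an error of $\sqrt d/\lambda$ in $\delta$. We show that they meet at the same value of $\lambda$.

### 3.2 The limiting curve

Let $K(r)=\int_0^{\pi/2}(1-r^2\sin^2t)^{-1/2}dt$ be the complete elliptic integral of the first kind. For $0<\alpha<\pi/2$, put
$$
I(\alpha)=\int_0^\alpha \sin\omega\,K(\sin\omega)\,d\omega,\qquad
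J(\alpha)=\int_0^\alpha \sin\omega\cos\omega\,K(\sin\omega)K(\cos\omega)\,d\omega .
$$
The function $x(\alpha)=I(\alpha)^2/\{2\pi J(\alpha)\}$ increases from $0$ to $1/2$. Define
$$
\Psi\{x(\alpha)\}=\frac{2I(\alpha)}{\pi^2},\qquad\qquad \Psi(x)=\sqrt{x/2}\quad\text{for }x\ge\tfrac12 . \tag{2}
$$
Then $\Psi$ is continuous and increasing, $\Psi(x)<\sqrt{x/2}$ for $x<1/2$, and
$$
\Psi(x)\sim\frac2\pi\,x\log\frac1x\qquad(x\downarrow0). \tag{3}
$$
These facts are proved in Section S1. Finally, set
$$
\lambda_n=\frac{\sqrt d}{\Psi(d/N)},\qquad r_n=\min\{B,\Psi(d/N)\}.
$$

## 4 Algorithm and Implementation

Fix $0<\eta<1/20$, and take $(\psi,\lambda)$ from Lemma 5.1 below. The symbol $\hat E$ denotes the median of sample means over $\lceil8\log(nQ)\rceil$ equal blocks, where $Q$ is the total number of expectations estimated. The polynomial $\mathrm{He}_q$ is the monic Hermite polynomial of degree $q$ for $\phi$.

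**Algorithm 1: Screening by approximate instruments**

1. *(Trivial regime)* If $\Psi(d/N)\ge B$, return $\hat\delta=0$.

2. *(Effects on the mediators)* Under randomization, let $\hat a_j$ be the difference between the arm means of $M_j$, clipped to $[-1,1]$, or zero if an arm is empty. Otherwise take $q=\lfloor N/(3\log N)\rfloor$, and let $\hat a_j$ minimize
$$
\left|\log\frac{\hat E\{T\,\mathrm{He}_q(M_j+4-x)\}}{\hat E\{(1-T)\mathrm{He}_q(M_j+4)\}}\right|
$$
over $x\in[-1,1]\cap n^{-1}\mathbb Z$. Undefined values count as $+\infty$.

3. *(Candidates)* Let $\mathcal B$ be the set of $s$-sparse vectors in $n^{-2}\mathbb Z^k$ with $\ell_1$ norm at most $B$. Let $\mathcal V$ be the set of differences of distinct elements of $\mathcal B$, normalized to unit Euclidean length.

4. *(Screening)* Retain $\beta'\in\mathcal B$ if, for every $v\in\mathcal V$,
$$
\big|\hat E\{(1-T)\psi(v^\top M)(Y-\beta'^\top M)\}\big|\le\frac{1+\eta}{\lambda}\,\hat E\{(1-T)\psi(v^\top M)\,v^\top M\}.
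$$

5. *(Output)* Return the midpoint of the range of $\hat a^\top\beta'$ over retained candidates, or zero if none is retained.

The algorithm uses $s$ and $B$ and searches a large grid. Its purpose is to show that the lower bound is attained.

## 5 Theoretical Results

We first state the two one-dimensional results. Both hold for each fixed $0<\eta<1/20$ and all sufficiently large $n$, uniformly in $d\ge1$.

**Lemma 5.1 (Approximate instrument).** *There are $\lambda\ge(1-4\eta)\lambda_n$ and a bounded function $\psi$ such that $S(u)=\lambda^{-1}E\{(u+Z)\psi(u+Z)\}$ satisfies, for all $|u|\le\sqrt d$,*
$$
|E\psi(u+Z)|\le S(u),\qquad S(u)\ge\tfrac12,\qquad E\{(1+Z^2)\psi(u+Z)^2\}\le n^{1-\eta/2}S(u).
$$

**Lemma 5.2 (Concealed slope).** *There are $0<\lambda\le(1+5\eta)\lambda_n$, a random variable $\Theta\in[-\sqrt d,\sqrt d]$ independent of $Z$, and a measurable function $|h|\le1$ such that $X=\Theta+Z$ satisfies*
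$$
E\big[X/\lambda-E\{h(\Theta)\mid X\}\big]^2\le n^{-1-\eta/2}.
$$

For $d\ge N/2$ we have $\lambda_n=\sqrt{2\log n}$, the size of the largest of $n$ normal errors. In this range it suffices to use the most extreme values of $X$. For smaller $d$, an oscillating weight extrapolates to a larger value of $\lambda$. This explains the two branches of (2).

**Theorem 5.1 (Lower bound).** *Under Assumptions 1–3, for any sequences $1\le s\le k$,*
$$
R_n(\mathcal P)\ge R_n(\mathcal P_{\rm rand})\ge\{1-o(1)\}\,r_n .
$$
*The bound already holds for two models that share the law of $(T,U,M)$, have a scalar $U$ and a linear $G$, and have total effect zero.*

**Theorem 5.2 (Upper bound).** *Under Assumptions 1–3, if $\log k\le n^{o(1)}$, then*
$$
R_n(\mathcal P_{\rm rand})\le\{1+o(1)\}\,r_n,\qquad
R_n(\mathcal P)\le\{1+o(1)\}\,r_n+O\!\left(\frac{\log\log n}{\log n}\right).
$$

The upper bound allows confounders of any dimension and nonlinear confounding effects. Under randomization, a single linear factor in the mediators is therefore already asymptotically least favorable.

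**Corollary 5.1.** *Under the conditions of Theorem 5.2, the following hold.*

1. *$R_n(\mathcal P_{\rm rand})\sim r_n$. The same formula holds for estimating $\zeta$ over $\mathcal P_{\rm rand}$.*
2. *$R_n(\mathcal P)\asymp r_n$, and $R_n(\mathcal P)\sim r_n$ if $d\to\infty$.*
3. *In either class, the minimax error for $\delta$ tends to zero if and only if $s=o(\log n)$.*
4. *If $B\ge1/2$ and $d\ge2B^2\log n$, the estimator $\hat\delta=0$ is asymptotically minimax in either class.*

Since $d=k$ whenever $s\ge k/2$, knowing that up to half of the mediators are null leaves $r_n$ unchanged. Beyond that point, $r_n$ depends on $(k,s)$ only through $s$.

In the models used for Theorem 5.1, the outcome error has constant conditional variance, but its shape depends on $(T,M)$. The next bound shows that inconsistency persists with independent normal errors and a recoverable confounder.

**Proposition 5.1.** *For every $n\ge3$ and $1\le s\le k$, the class $\mathcal P_{\rm rand}$ contains two models with scalar $U$, linear $G$ and $g$, and an independent standard normal outcome error, such that every estimator satisfies*
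$$
E|\hat\delta-\delta|\ge\left(1-\frac2n\right)\min\left\{B,\frac{d}{d+4\log n}\right\}
$$
*in at least one of them. In both, a known function $\hat U$ of $(T,M)$ satisfies $E(\hat U-U)^2/\operatorname{Var}(U)=O(\log n/d)$. If $k=2s$, all mediators have loading one on $U$, and half of them are null.*

Take $k=2s$ with $k/\log n\to\infty$. The confounder is then recovered with vanishing relative error, and there are $k/2$ null mediators. Nevertheless the error is at least $\min(B,1)-o(1)$. Thus the two features emphasized in [18], even together, do not give uniform consistency. The example is a truncation of the familiar non-identified linear Gaussian model [3].

## 6 Discussion

Additional mediators reveal more about the confounder, but they also let treatment move the mediator vector further relative to its unconfounded variation. In model (1), the second effect governs the minimax error. The critical scale $\log n$ is small. With the dimensions of the application in [18], namely $n=657$ and $k=22$, Proposition 5.1 gives a lower bound of $0.45$ when $s=k$ and $B=1$. This is a worst-case statement in our normalization, and it does not assess that particular analysis.

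Our upper bound uses normal mediator errors of known variance and known bounds on the confounding effects. We have not determined the exact constant when treatment is confounded and $d$ is bounded, or when the outcome error must be fully independent of the mediators. Stronger structure, such as the factor and rank conditions in [11, 15], can permit faster estimation.

## Supplementary Materials

Constants $C$ may depend on $\eta$, $B$ and $p_0$, and may change between occurrences. Put $\kappa=\pi/2$.

### S1 An equilibrium problem in a strip

The function $\chi(z)=\tan(z/2)$ maps the strip $\mathcal S=\{|\operatorname{Re}z|<\kappa\}$ conformally onto the unit disc. For real $|t|<\kappa$, let
$$
b_t(z)=\frac{\chi(z)-\chi(t)}{1-\chi(t)\chi(z)}=\frac{\sin\{(z-t)/2\}}{\cos\{(z+t)/2\}} .
$$
Then $|b_t|<1$ in $\mathcal S$, and $|b_t|=1$ on its boundary.

For $0<\rho<\kappa$, let $\Gamma_\rho$ be the closed curve $\{z\in\mathcal S:|\chi(z)|=\chi(\rho)\}$. For $z\in\Gamma_\rho$ and $|t|<\rho$,
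$$
|\operatorname{Re}z|\le\rho,\qquad |b_t(z)b_{-t}(z)|\ge b_t(\rho)b_{-t}(\rho). \tag{4}
$$
The first inequality follows from $\tan\operatorname{Re}z=2\operatorname{Re}\chi(z)/(1-|\chi(z)|^2)$. The second follows from
$$
b_t(z)b_{-t}(z)=\frac{\chi(z)^2-\chi(t)^2}{1-\chi(t)^2\chi(z)^2}.
$$

For $0<\alpha<\kappa$, define the even function
$$
m(t)=\frac1{\pi^2}\int_{|t|}^{\alpha}\frac{\sin\omega\cos\omega\,K(\sin\omega)}{\sqrt{\sin^2\omega-\sin^2t}}\,d\omega\quad(|t|<\alpha),
$$
extended by zero. Put
$$
V(z)=-\int\log|b_t(z)|\,m(t)\,dt,\qquad \ell=I(\alpha)/\pi,\qquad c=J(\alpha)/\pi .
$$
The density $m$ is a superposition of equilibrium densities of intervals. This device is due to Buyarov and Rakhmanov [2]; see [8] for Green potentials. We verify what we need directly.

**Lemma S1.** *The function $V$ is continuous and nonnegative on the closed strip, and it vanishes at $\pm\kappa$. Moreover:*

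- *(a) $V(\theta)+\theta^2/4\ge c$ on $[-\kappa,\kappa]$, with equality on $[-\alpha,\alpha]$.*
- *(b) For $\alpha<\theta<\kappa$, we have $\ell\le-V'(\theta)\le\ell\,(1-\cos^2\theta/\cos^2\alpha)^{-1/2}$.*
- *(c) $m\le K(\sin\alpha)/\pi^2$ and $\int m\ge\ell\cos\alpha$.*

*Proof.* Let $m_\omega(t)=\pi^{-1}(\sin^2\omega-\sin^2t)^{-1/2}$ on $(-\omega,\omega)$, and let $V_\omega$ be its potential, defined in the same way as $V$. This potential is continuous because $m_\omega\in L^{3/2}$. Since
$$
\partial_\theta\log|b_t(\theta)|=\frac{\cos t}{\sin\theta-\sin t},
$$
the substitution $w=\sin t$ and the Hilbert transform of the arcsine law give
$$
-V_\omega'(\theta)=\mathrm{p.v.}\!\int_{-\sin\omega}^{\sin\omega}\frac{dw}{\pi\sqrt{\sin^2\omega-w^2}\,(\sin\theta-w)}
=\begin{cases}0,&0\le\theta<\omega,\\(\sin^2\theta-\sin^2\omega)^{-1/2},&\omega<\theta<\kappa.\end{cases}
$$
As $V_\omega(\kappa)=0$, integration yields $V_\omega(0)=K(\cos\omega)$.

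Now $m=\pi^{-1}\int_0^\alpha\sin\omega\cos\omega\,K(\sin\omega)\,m_\omega\,d\omega$. Hence $V(0)=c$ and, for $0<\theta<\kappa$,
$$
-V'(\theta)=\frac1\pi\int_0^{\min(\alpha,\theta)}\frac{\sin\omega\cos\omega\,K(\sin\omega)}{\sqrt{\sin^2\theta-\sin^2\omega}}\,d\omega . \tag{5}
$$
Termwise integration of $K(r)=\frac\pi2\sum_j\binom{2j}{j}^2(r/4)^{2j}$ gives
$$
\int_0^w\frac{rK(r)}{\sqrt{w^2-r^2}}\,dr=\frac\pi2\sum_{j\ge0}\binom{2j}{j}\frac{w^{2j+1}}{4^j(2j+1)}=\frac\pi2\arcsin w . \tag{6}
$$
Thus $-V'(\theta)\le\theta/2$, with equality for $\theta\le\alpha$. Since $V$ is even, this proves (a).

Part (b) follows from (5), because $\cos\omega/\sqrt{\sin^2\theta-\sin^2\omega}=(1-\cos^2\theta/\cos^2\omega)^{-1/2}$.

For (c), bound $K(\sin\omega)$ by $K(\sin\alpha)$ in the definition of $m$, and note that $\int m_\omega=2K(\sin\omega)/\pi\ge1$. Boundedness of $m$ also gives continuity of $V$. ∎

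**Properties of $\Psi$.** The function $\cos\omega\,K(\cos\omega)$ is decreasing, so
$$
J(\alpha)\ge I(\alpha)\cos\alpha\,K(\cos\alpha). \tag{7}
$$
Therefore $J'/J\le I'/I$, and $x(\alpha)=\ell^2/(2c)$ is strictly increasing.

As $\alpha\uparrow\kappa$, equations (5) and (6) give $\ell\uparrow\pi/4$ and $c\uparrow\int_0^\kappa(\theta/2)\,d\theta=\pi^2/16$. Hence $x(\alpha)\to1/2$ and $\Psi\{x(\alpha)\}\to1/2$. For $x<1/2$ we also have $\Psi(x)=(2/\pi)\sqrt{2cx}<\sqrt{x/2}$.

As $\alpha\downarrow0$, we have $I\sim\pi\alpha^2/4$ and $J\sim(\pi\alpha^2/4)\log(1/\alpha)$. Thus $x\to0$ and $\log(1/x)\sim2\log(1/\alpha)$. The identity $\Psi(x)/x=4J/(\pi I)$ now gives (3).

**Scaling.** When $d/N<1/2$, choose $\alpha$ with $x(\alpha)=d/N$, and put $L_0=\sqrt d/\ell$ and $H=L_0\sqrt d$. Then
$$
2cL_0^2=N,\qquad H=\ell L_0^2,\qquad\lambda_n=\kappa L_0\ge\max\{\sqrt{2N},2\sqrt d\}. \tag{8}
$$
Given $\eta$, fix $\alpha_1<\kappa$ so close to $\kappa$ that, with $x_1=x(\alpha_1)$,
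$$
\sqrt{2N}\le\lambda_n\le(1+\eta)\sqrt{2N}\qquad\text{whenever }d\ge x_1N. \tag{9}
$$
For $1\le d\le x_1N$, equations (7) and (8) show that
$$
\sqrt{2N}/\kappa\le L_0\le H=N\ell/(2c)\le CN .
$$
In this range Lemma S1(c) gives $m\le C$ and $L_0^2\int m\ge H\cos\alpha_1\to\infty$. For either sign, we can therefore choose
$$
A=\{1\pm\eta+o(1)\}L_0^2\quad\text{such that }A\textstyle\int m\text{ is a positive integer}. \tag{10}
$$
All these estimates are uniform in $d$.

### S2 Proof of Lemma 5.1

**Case $d\ge x_1N$.** Take
$$
\lambda=(1-\eta)\sqrt{2N},\qquad p=P(|Z|>\lambda),\qquad \psi(x)=p^{-1}\operatorname{sign}(x)1\{|x|>\lambda\}.
$$
By (9), $\lambda\ge(1-2\eta)\lambda_n$. Let $p_u=P(|u+Z|>\lambda)$, so that $p_u\ge p$. Then
$$
S(u)\ge p_u/p\ge\max\{1,|E\psi(u+Z)|\}.
$$
We have $p=n^{-(1-\eta)^2+o(1)}$ and $E[Z^21\{Z^2>4N\}]=o(p)$. Consequently
$$
E\{(1+Z^2)\psi(u+Z)^2\}\le(2+4N)p_u/p^2\le n^{1-\eta/2}S(u).
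$$

**Case $d<x_1N$.** Take $L=(1-2\eta)L_0$, and choose $A$ by (10) with the minus sign. Fix $\rho,\rho'$ with $\max\{\alpha_1,(1-\eta)\kappa\}<\rho<\rho'<\kappa$. Using the principal logarithm, define
$$
W(z)=\exp\Big\{-A\int\log b_t(z)\,m(t)\,dt\Big\},\qquad \mu(\theta)=A\int_\theta^\alpha m(t)\,dt .
$$
The upper and lower boundary values of $W$ on $(-\kappa,\alpha)$ are $\exp\{AV(\theta)\mp i\pi\mu(\theta)\}$. They agree for $\theta<-\alpha$, since $A\int m$ is an integer. Hence $W$ is holomorphic on $\mathcal S\setminus[-\alpha,\alpha]$, with $|W|=e^{AV}$.

For entire $f$, Cauchy's formula applied to $Wf$ gives
$$
f(\rho)=\int_{-\alpha}^{\alpha}w(\theta)f(\theta)\,d\theta+\frac1{2\pi i}\oint_{\Gamma_{\rho'}}\frac{W(z)f(z)}{W(\rho)(z-\rho)}\,dz, \tag{11}
$$
where
$$
w(\theta)=\frac{e^{A\{V(\theta)-V(\rho)\}}\sin\{\pi\mu(\theta)\}}{\pi(\rho-\theta)} .
$$
On $\Gamma_{\rho'}$, inequality (4) and Lemma S1(b) give $V(z)\le V(\rho')\le V(\rho)-\ell(\rho'-\rho)$.

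Take $f(z)=e^{zy}$ or $f(z)=ze^{zy}$, with $|y|\le L\sqrt d$. The contour term in (11) is then at most
$$
Ce^{\rho|y|}\exp\{-(\rho'-\rho)(A\ell-|y|)\}=o(e^{\rho|y|})
$$
in modulus, because $A\ell-|y|\ge\{\eta-o(1)\}H\to\infty$.

Extend $w$ by zero, let $w_{\rm o}$ be its odd part, and define
$$
\psi(x)=\frac{w_{\rm o}(x/L)}{L\phi(x)},\qquad S_0(u)=e^{-u^2/2}\cosh(L\rho u).
$$
Apply (11) with $y=\pm Lu$. Uniformly in $|u|\le\sqrt d$, we obtain
$$
E\psi(u+Z)=e^{-u^2/2}\sinh(L\rho u)+o\{S_0(u)\},
$$
$$
E\{(u+Z)\psi(u+Z)\}=\{1+o(1)\}L\rho\,S_0(u).
$$
Set $\lambda=(1-\eta)L\rho$, which is at least $(1-4\eta)\lambda_n$. Then $S(u)\ge(1+\eta/2)S_0(u)\ge|E\psi(u+Z)|$. Also $S_0(u)\ge1/2$, because $|u|\le\lambda_n/2\le L\rho$.

Finally, $\psi^2$ is even and supported in $[-L\rho,L\rho]$. Therefore $E\psi(u+Z)^2\le S_0(u)\int\psi^2\phi$. Since $L^2\le A$, Lemma S1(a) and (8) give
$$
\int\psi^2\phi\le C\max_{|\theta|\le\alpha}e^{2AV(\theta)+L^2\theta^2/2}\le Ce^{2Ac}=n^{1-\eta+o(1)}.
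$$
On the event $\psi(u+Z)\ne0$ we have $|Z|\le CN$. This proves the last inequality of the lemma. ∎

### S3 Proof of Lemma 5.2

We treat real $d\in[1,x_1N]$ and obtain $\lambda=(1+\eta)(1+2\eta)\lambda_n$. For larger $d$, use the construction for $x_1N$. By (9) this costs a further factor of at most $1+\eta$, and $(1+\eta)^2(1+2\eta)\le1+5\eta$.

Take $L=(1+2\eta)L_0$ and $y_0=L\sqrt d=(1+2\eta)H$. Choose $A$ by (10) with the plus sign.

**Step 1: a Blaschke product.** Let $-\alpha=\theta_0<\dots<\theta_q=\alpha$ divide the interval into cells of mass one under $Am(t)\,dt$. These nodes are symmetric about zero. Put $\Pi=\prod_{j=0}^qb_{\theta_j}$.

Fix a real $\theta\in(-\kappa,\kappa)$ that is not a node. The function $t\mapsto-\log|b_t(\theta)|$ is nonnegative, increases for $t<\theta$, and decreases for $t>\theta$. A cell not containing $\theta$ therefore contributes to $AV(\theta)$ at most the value of this function at its endpoint nearest $\theta$. These endpoints are distinct.

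A cell containing $\theta$ contributes $O(\log N)$, because $|b_t(\theta)|\ge|\theta-t|/\pi$ and $Am\le CN^2$. By continuity it follows that
$$
|\Pi(\theta)|\le N^Ce^{-AV(\theta)}\qquad(|\theta|\le\kappa). \tag{12}
$$

Fix $\gamma>0$ so small that $\rho=\kappa-\gamma>\alpha_1$ and $(1-\cos^2\rho/\cos^2\alpha_1)^{-1/2}\le1+\eta/4$. Comparing each cell with its left endpoint gives $-\log\Pi(\rho)\le AV(\rho)+C$. Lemma S1(b) gives $V(\rho)\le(1+\eta/4)\ell\gamma$. By (4), for large $n$,
$$
\max_{\Gamma_\rho}|\Pi|^{-1}\le e^{(1+3\eta/2)\gamma H}. \tag{13}
$$

**Step 2: a restricted-range inequality.** Let $\mathcal F$ be the real span of the functions $y\mapsto e^{\theta_jy}$, and write $\|F\|=\int_{\mathbb R}|F(v)|e^{-\kappa|v|}dv$. We claim that
$$
|F(y)|e^{-\kappa|y|}\le Ce^{-\gamma\{|y|-(1+3\eta/2)H\}}\|F\|\qquad(F\in\mathcal F,\ y\in\mathbb R). \tag{14}
$$
This is an analogue, for exponential sums, of the weighted polynomial inequalities of Mhaskar and Saff [10].

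Fix $y$ and define
$$
\Phi(z)=\Pi(z)\sum_j\frac{e^{\theta_jy+z^2-\theta_j^2}}{\Pi'(\theta_j)(z-\theta_j)} .
$$
This function is holomorphic near the closed strip, has Gaussian decay as $|\operatorname{Im}z|\to\infty$, and satisfies $\Phi(\theta_j)=e^{\theta_jy}$. For $\operatorname{Re}z=\pm\kappa$ we have $|\Pi(z)|=1$, and the sum equals
$$
\frac1{2\pi i}\oint_{\Gamma_\rho}\frac{e^{wy+z^2-w^2}}{\Pi(w)(z-w)}\,dw .
$$
By (4) and (13), on these two lines,
$$
|\Phi(z)|\le C\exp\{-(\operatorname{Im}z)^2+\rho|y|+(1+3\eta/2)\gamma H\}.
$$

The integral $\xi(v)=(2\pi i)^{-1}\int_{\operatorname{Re}z=\sigma}\Phi(z)e^{-zv}dz$ does not depend on $\sigma\in[-\kappa,\kappa]$. Taking $\sigma=\pm\kappa$ gives
$$
|\xi(v)|\le C\exp\{-\kappa|v|+\rho|y|+(1+3\eta/2)\gamma H\}.
$$
Taking $\sigma=\theta_j$ and applying Fourier inversion gives $\int\xi(v)e^{\theta_jv}dv=e^{\theta_jy}$. Hence $F(y)=\int F\xi$ for every $F\in\mathcal F$, which proves (14).

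**Step 3: the confounding effect on the outcome.** Let $\nu(dy)=\operatorname{sech}(\kappa y)\,dy$ on $[-y_0,y_0]$. We have $y_0-(1+3\eta/2)H=\eta H/2\to\infty$. Integrating (14) over $|y|>y_0$ therefore shows that $\|F\|\le2\int|F|\,d\nu$ for large $n$. A second use of (14) gives
$$
|F(\pm y_0)|\operatorname{sech}(\kappa y_0)\le o(1)\int|F|\,d\nu,
$$
uniformly over $\mathcal F$. Integration by parts now yields
$$
\Big|\int F'\,d\nu\Big|\le(1+\eta)\kappa\int|F|\,d\nu\qquad(F\in\mathcal F).
$$
By the Hahn–Banach theorem in real $L^1(\nu)$, there is a measurable $|h_0|\le1$ with $\int F'd\nu=(1+\eta)\kappa\int Fh_0\,d\nu$ for all $F\in\mathcal F$. Thus the entire function
$$
D(z)=\int\Big\{\frac{z}{(1+\eta)\kappa}-h_0(y)\Big\}e^{zy}\,\nu(dy)
$$
vanishes at every node.

On $\mathcal S$ we have $|D(z)/(z+2)|\le Cy_0$. Dividing a bounded holomorphic function on the disc by a finite Blaschke product of its zeros preserves its supremum norm. Applying this through $\chi$, and using (12), gives
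$$
|D(\theta)|\le N^Ce^{-AV(\theta)}\qquad(|\theta|\le\kappa). \tag{15}
$$

**Step 4: the confounder.** Give $L\Theta$ the law $z_0^{-1}e^{y^2/(2L^2)}\nu(dy)$, where $z_0$ is the normalizing constant. Then $|\Theta|\le\sqrt d$. Put $h(u)=h_0(Lu)$ and $\lambda=(1+\eta)\kappa L$.

With $\Lambda(\theta)=\int e^{\theta y}\nu(dy)$, the density of $X$ is $\phi(x)\Lambda(x/L)/z_0$, and
$$
x/\lambda-E\{h(\Theta)\mid X=x\}=D(x/L)/\Lambda(x/L).
$$
Since $\nu$ is symmetric, both $z_0$ and $\Lambda$ are at least $\nu(\mathbb R)$, which exceeds one for large $n$. It therefore suffices to bound $\int\phi(x)D(x/L)^2dx$.

On $|x|\le\kappa L$, use (15), the inequality $L^2\ge A$, and Lemma S1(a). This part of the integral is at most $N^Ce^{-2Ac}=n^{-1-\eta+o(1)}$.

On $|x|>\kappa L$, the definition of $D$ gives
$$
|D(x/L)|\le Cy_0(1+|x|)e^{(|x|-\kappa L)\sqrt d}.
$$
Since $2\sqrt d\le\kappa L$ by (8),
$$
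\phi(x)D(x/L)^2\le N^C(1+|x|)^2e^{-\kappa^2L^2/2}e^{-(|x|-\kappa L)^2/2}.
$$
Also $\kappa^2L^2/2\ge(1+2\eta)^2N$, so this part is at most $n^{-1-4\eta+o(1)}$. The two bounds prove the lemma. ∎

### S4 Proof of Theorem 5.1

Take $(\Theta,h,\lambda)$ from Lemma 5.2 and set $U=\Theta/\sqrt d$. Let $T$ be an independent fair coin, and let
$$
M_j(t)=t+U\,1\{j\le d\}+\epsilon_j,\qquad x(t,m)=d^{-1/2}\sum_{j\le d}(m_j-t). \tag{16}
$$
Then $X=x(T,M)=\Theta+Z$. The conditional law of $\Theta$ given $(T,M)$ depends only on $X$.

Put $b=\min(B,\sqrt d/\lambda)$ and $b'=b\lambda/\sqrt d\le1$. Let $\beta^\circ$ equal $b/d$ in its first $\lfloor d/2\rfloor$ coordinates, $-b/d$ in the next $\lfloor d/2\rfloor$, and zero elsewhere. Define two models by
$$
Y_\pm(t,m)=\beta^{\circ\top}m\pm b'\{x(t,m)/\lambda-h(\Theta)\}+e_\pm(t,m).
$$
Their mediator coefficients are $\beta^\pm_j=\beta_j^\circ\pm(b/d)1\{j\le d\}$. Each coefficient vector has $\lceil d/2\rceil\le s$ nonzero entries and $\ell_1$ norm $b$. The effects are $\delta=\pm b$ and $\zeta=\mp b$.

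We next specify the errors. Let $\bar h(x)$ and $v(x)\le1$ be the mean and variance of $h(\Theta)$ given $X=x$. Let $\Theta'_x$ be the conditional quantile function of $\Theta$ given $X=x$, evaluated at an independent uniform variable. With an independent standard normal $Z'$ and $x=x(t,m)$, set
$$
e_\pm(t,m)=\pm b'\{h(\Theta'_x)-\bar h(x)\}+\{2-b'^2v(x)\}^{1/2}Z'.
$$
These errors have mean zero and variance 2, so both models belong to $\mathcal P_{\rm rand}$.

Write $r(x)=x/\lambda-\bar h(x)$. The observed outcomes satisfy
$$
Y_\pm-\beta^{\circ\top}M=\pm b'r(X)\pm b'\{h(\Theta'_X)-h(\Theta)\}+\{2-b'^2v(X)\}^{1/2}Z'.
$$
Given $(T,M)$, the variables $\Theta'_X$ and $\Theta$ are independent and identically distributed. The middle term therefore has the same conditional law under both signs. The last term is normal with variance at least one.

By convexity, the Kullback–Leibler divergence between the two laws of the sample is at most $2nEr(X)^2\le2n^{-\eta/2}$. By Pinsker's inequality, their total variation distance $\mathrm{TV}$ tends to zero. For every estimator,
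$$
\max_\pm E_\pm|\hat\delta\mp b|\ge b(1-\mathrm{TV}). \tag{17}
$$
Since $b\ge r_n/(1+5\eta)$ and $\eta$ is arbitrary, the theorem follows. ∎

### S5 Proof of Theorem 5.2

If $\Psi(d/N)\ge B$, the zero estimator suffices. Otherwise $s\le d=O(N)$. Then $\log|\mathcal B|=O\{s\log(kn)\}$, and Algorithm 1 uses $n^{o(1)}$ blocks.

For a variable of variance $\sigma^2$, the median of $r$ block means errs by more than $2\sigma/\sqrt{\lfloor n/r\rfloor}$ with probability at most $e^{-r/8}$ [9]. Hence, outside an event of probability at most $1/n$, every median of means in the algorithm errs by at most $n^{-1/2+o(1)}$ times the corresponding standard deviation. We work outside that event.

**Screening.** For $v\in\mathcal V$ we have $|v^\top G(U)|\le\|v\|_1\le\sqrt d$. Define
$$
S_v=E\{(1-T)S(v^\top G(U))\}=\lambda^{-1}E\{(1-T)\psi(v^\top M)v^\top M\},
$$
$$
C_v(\beta')=E\{(1-T)\psi(v^\top M)(Y-\beta'^\top M)\}.
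$$
Lemma 5.1 gives $S_v\ge p_0/2$ and
$$
|C_v(\beta)|=|E\{(1-T)g(U)\psi(v^\top M)\}|\le S_v .
$$

Put $Z=v^\top\epsilon$. Among controls, both $(v^\top M/\lambda)^2$ and the conditional mean of $(Y-\beta'^\top M)^2$ given $(U,Z)$ are at most $C(1+Z^2)$. By Lemma 5.1, the observed variables defining $S_v$ and $C_v(\beta')$ have second moments at most $Cn^{1-\eta/2}S_v^2$. All their estimation errors are therefore $o(S_v)$, uniformly.

Round $\beta$ toward zero to obtain $\beta_0\in\mathcal B$ with $\|\beta_0-\beta\|_1\le1/n$. By Cauchy–Schwarz,
$$
|C_v(\beta_0)-C_v(\beta)|\le\sqrt{2nS_v}/n=o(S_v).
$$
Thus $\beta_0$ is retained, and every retained $\beta'$ satisfies $|C_v(\beta')|\le(1+2\eta)S_v$.

For distinct retained $\beta',\beta''$, take $v$ along $\beta'-\beta''$. Then
$$
\lambda S_v\|\beta'-\beta''\|_2=C_v(\beta'')-C_v(\beta')\le2(1+2\eta)S_v .
$$
The difference $\beta'-\beta''$ has at most $d$ nonzero entries, and $\|\hat a\|_\infty\le1$. The range in Step 5 therefore has length at most $2(1+2\eta)\sqrt d/\lambda$, and it contains $\hat a^\top\beta_0$. Hence
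$$
|\hat\delta-\delta|\le\frac{1+2\eta}{1-4\eta}\,\Psi(d/N)+\frac1n+B\|\hat a-a\|_\infty . \tag{18}
$$

**Estimation of $a$.** Under randomization, sub-Gaussian concentration gives $\|\hat a-a\|_\infty\le C\sqrt{\log(kn)/n}$ with probability $1-O(1/n)$. This bound is $o(r_n)$ by (3).

For confounded treatment, use $E\,\mathrm{He}_q(u+Z)=u^q$. The expectations in Step 2 are
$$
F_1(x)=E\{T(4+G_j(U)+a_j-x)^q\},\qquad F_0=E\{(1-T)(4+G_j(U))^q\}.
$$
The bases of the powers lie in $[1,7]$, so both expectations are at least $p_0$. For $|u|\le7$ and large $n$,
$$
E\,\mathrm{He}_q(u+Z)^2=\sum_{i=0}^q\binom qi^2i!\,u^{2(q-i)}\le(196q)^q\le n^{1/3}.
$$
Thus all these expectations are estimated with relative error $o(1)$.

Overlap gives $|\log\{F_1(a_j)/F_0\}|\le\log(1/p_0)$, and differentiation gives $q/7\le-(\log F_1)'\le q$. Comparing $\hat a_j$ with the grid point nearest $a_j$, we obtain
$$
|\hat a_j-a_j|\le\frac{7\{2\log(1/p_0)+o(1)\}}{q}=O\Big(\frac{\log N}{N}\Big).
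$$

Since $|\hat\delta-\delta|\le2B$ always, the exceptional events contribute $O(1/n)$ to the risk. Letting $\eta\downarrow0$ in (18) completes the proof. ∎

### S6 Proof of Corollary 5.1

Part 1 for $\delta$ combines the two theorems. For $\zeta$, the two models in Section S4 give the same lower bound. The upper bound follows because, under randomization, the total effect $\zeta+\delta$ can be estimated with error $O(n^{-1/2})$.

For every fixed $d_0\le d$, monotonicity and (3) give $r_n\ge\{2d_0/\pi-o(1)\}\log N/N$. Thus $\log N/N=O(r_n)$ always, and $\log N/N=o(r_n)$ if $d\to\infty$. This proves part 2.

Part 3 follows from $s\le d\le2s$. In part 4, equation (2) gives $r_n=B$, which bounds the risk of the zero estimator. ∎

### S7 Proof of Proposition 5.1

Use (16), first with $\Theta\sim\mathcal N(0,v)$ and $v=d/(4N)$. Put $b=\min\{B,v/(1+v)\}$, define $\beta^\circ$ as in Section S4, and let
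$$
Y_\pm(t,m)=\beta^{\circ\top}m\pm\frac b{\sqrt d}\{x(t,m)-(1+v^{-1})\Theta\}+Z'.
$$
The centered normal variable $X-(1+v^{-1})\Theta=Z-\Theta/v$ is uncorrelated with every $M_j-T$. It is therefore independent of $(T,M)$. The two observed laws coincide, while $\delta=\pm b$.

Now condition $U=\Theta/\sqrt d$ on $|U|\le1$. The discarded event has probability at most $e^{-2N}=n^{-2}$, so the two laws of the sample are within total variation distance $2/n$. Also $|g(U)|=b(1+v^{-1})|U|\le1$, so both models now belong to $\mathcal P_{\rm rand}$. Inequality (17) gives the stated bound.

Finally, $\hat U=X/\sqrt d$ satisfies $E(\hat U-U)^2=1/d$, whereas $\operatorname{Var}(U)\asymp1/N$. The claims for $k=2s$ follow from the construction. ∎
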